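\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite,enumitem,algorithm,algorithmic}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Prob}{Problem}
\newtheorem{Exa}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Em}{\mathbb{E}_m}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\oS}{\overline{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Convergence Rates of EM for Mixture Model of Graph Signals with Vanishing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast the expectation-maximization (EM) algorithm of He and Wai for the mixture model of graph signals approaches stationarity. The known rate, $\cO(K^{-1/2})$ after $K$ iterations, rests on a Lipschitz hypothesis that fails at the boundary of the simplex of mixture weights. We remove the hypothesis and determine the worst-case exponents, using the fact that the nuclear norm prior collapses all light components into one. For fixed model dimensions, the unmodified algorithm comes within $\widetilde\cO(K^{-1/2})$ of an $\widetilde\cO(K^{-1/2})$-stationary point, uniformly over bounded data sets of any size. The rate improves to $\widetilde\cO(K^{-1})$ if no component collapses. With dimension-free constants, the two rates are $\cO(K^{-1/3})$ and $\cO(K^{-1/2})$. Adding a scalar line search secures the faster rates on every run. We construct data sets showing that none of the four exponents can be improved for these algorithms.
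\end{abstract}

\begin{IEEEkeywords}
expectation maximization, mixture of graph signals, iteration complexity, low-rank prior, lower bounds
\end{IEEEkeywords}

\section{Introduction}
Signals recorded on a network often come from several graphs, with no record of which graph produced which sample. Mixture models allow one to cluster such signals while learning about the graphs \cite{maretic,hewai}. For low pass signals with non-white excitation, He and Wai \cite{hewai} formulated a maximum a posteriori (MAP) problem with a low-rank plus sparse prior and solved it by EM \cite{dlr}. Their convergence theorem \cite[Prop.~1]{hewai}, which builds on \cite{mairal,karimi}, finds an $\cO(\sqrt{L/K})$-stationary point among the first $K$ iterates. It assumes that the gap between the objective and the EM surrogate has an $L$-Lipschitz gradient. This gap is unbounded as a mixture weight tends to zero, and nothing in the algorithm keeps the weights away from zero.

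Several lines of work analyze EM and related methods without global smoothness. Cluster points are studied in \cite{wu} and, for non-smooth penalties, in \cite{chretien}. Kunstner, Kumar and Schmidt \cite{kunstner} pointed out that smoothness fails for standard mixtures, and proved an $\cO(1/K)$ bound on the Kullback--Leibler (KL) divergence between successive iterates. Near the boundary, however, a small divergence does not certify stationarity. Chen, Li and So \cite{spurious} showed that Bregman methods can stay near a non-stationary boundary point for arbitrarily long, even from a good initialization. Convergence of Bregman iterates to true stationary points of subanalytic problems was established recently \cite{chenso,chenfanso}. Like the finite length results for the gradient method \cite{josz}, these theorems concern one objective at a time and do not give an iteration count that is uniform in the data. Statistical analyses \cite{bwy,kwon,candocia} reach the true parameters, but they need a generative model together with separation or a good initial point.

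This paper gives worst-case rates for the algorithm of \cite{hewai} on the closed simplex, for arbitrary bounded data. We observe that the low-rank prior forces all light components to coincide. Their weights then grow or decay by a common factor, and a single potential function controls the time spent near the boundary. The results, summarized in Table~\ref{tab}, are the following.
\begin{itemize}[leftmargin=*]
\item For the unmodified algorithm, we remove the Lipschitz hypothesis. We obtain the rate $\widetilde\cO(K^{-1/2})$ in fixed dimension, and the rate $\cO(K^{-1/3})$ with an explicit constant that does not involve the numbers of nodes, sources, graphs or samples.
\item If every graph keeps a nonzero low-rank component, we improve the rate of \cite{hewai} to $\widetilde\cO(K^{-1})$ in fixed dimension, for the same algorithm and the same stationarity measure. A one-dimensional correction step extends this guarantee to all runs. The upper bounds also cover logit observations.
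\item We prove lower bounds that match each of the exponents, using two or three components.
\end{itemize}
To our knowledge, no matching bounds of this kind were available for penalized EM with vanishing weights.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Measure & Dimension-free constant & Fixed $(n,r,C)$\\
\midrule
Batch EM, any run & $\oS$ & $K^{-1/3}$ & $K^{-1/2}$\\
Batch EM, no collapse & $S$ & $K^{-1/2}$ & $K^{-1}$\\
Corrected EM, any run & $S$ & $K^{-1/2}$ & $K^{-1}$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates up to logarithmic factors; see Sec.~\ref{sec:lower} for the meaning of tightness. $S$ is the measure used in \cite{hewai} and $\oS$ is its relaxation \eqref{eq:Sbar}.}\label{tab}
\end{table}

\noindent\textbf{Organization.} Sec.~\ref{sec:prob} recalls the model and explains what happens at the boundary. Sec.~\ref{sec:batch} analyzes batch EM and Sec.~\ref{sec:corr} its corrected version. Sec.~\ref{sec:lower} presents the lower bounds. All proofs are in the appendices.

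\noindent\textbf{Notations.} For a vector, a matrix or a tuple of these, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms of its entries. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\star$, and $\bm e_j$ is a coordinate vector. We write $\Em[a_t]=\frac1m\sum_{t=1}^m a_t$. The symbol $\widetilde\cO$ hides powers of $\log K$.

\section{Problem Statement}\label{sec:prob}
We are given $m$ tuples $(\bm y_t,\bm z_t,\bm\Omega_t)$, each consisting of a graph signal in $\RR^n$, an excitation in $\RR^r$ and a mask in $\{0,1\}^n$. In the model of \cite{hewai}, a signal from the $c$th of $C$ graphs is a noisy, masked copy of $\bm M_c\bm z_t$, where $\bm M_c=\bm L_c+\bm B\in\RR^{n\times r}$. The matrix $\bm B$ is sparse and shared by all graphs. The matrix $\bm L_c$ has approximately low rank, and its leading left singular vector estimates the centrality vector of graph $c$.

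Let $\mathfrak T$ be the set of $\Theta=(\{\bm L_c\}_{c=1}^C,\bm B,\bm P)$ with $\bm P$ in the probability simplex. Put
\[
\ell_t(\bm M)=\tfrac1{2\sigma^2}\|\bm y_t-\bm\Omega_t\odot\bm M\bm z_t\|^2,\qquad f_{tc}=e^{-\ell_t(\bm M_c)},\qquad p_t=\textstyle\sum_cP_cf_{tc}.
\]
For $\lambda_L,\lambda_S>0$, the MAP problem is to minimize over $\mathfrak T$ the function
\begin{equation}\label{eq:F}
F(\Theta)=-\Em[\log p_t]+\lambda_S\|\bm B\|_1+\lambda_L\textstyle\sum_c\|\bm L_c\|_\star\ \ge0 .
\end{equation}
Define the responsibilities $q_{tc}=P_cf_{tc}/p_t$ and the growth factors $g_c=\Em[f_{tc}/p_t]=-\partial F/\partial P_c$. Note that $\sum_cP_cg_c=1$. A tilde or a hat on these symbols means evaluation at $\widetilde\Theta$ or $\widehat\Theta$. An \emph{EM step} maps $\widetilde\Theta$ to a point $\Theta$ with
\begin{equation}\label{eq:EM}
\begin{aligned}
P_c&=\Em[\widetilde q_{tc}]=\widetilde P_c\,\widetilde g_c,\\
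(\{\bm L_c\},\bm B)&\in\arg\min\ \textstyle\sum_c\Em[\widetilde q_{tc}\,\ell_t(\bm L_c+\bm B)]+\lambda_S\|\bm B\|_1+\lambda_L\sum_c\|\bm L_c\|_\star .
\end{aligned}
\end{equation}
A minimizer exists by coercivity, and any one may be chosen. \emph{Batch EM} \cite[Alg.~1]{hewai} repeats this step from $\Theta^0$.

Stationarity is measured in \cite{hewai} by the steepest feasible slope
\[
S(\Theta)=\sup_{\Theta'\in\mathfrak T}\frac{-F'(\Theta;\Theta'-\Theta)}{\|\Theta'-\Theta\|},\qquad 0/0:=0 .
\]
It is proved there that $\min_{1\le k\le K}S(\Theta^k)=\cO(\sqrt{L/K})$ if the surrogate gap, which equals $\Em[\KL(\widetilde{\bm q}_t\|\bm q_t)]$, has an $L$-Lipschitz gradient in $\Theta$. For $C\ge2$ this cannot hold on all of $\mathfrak T$. If $\widetilde P_c>0$, the gap tends to infinity as $P_c\to0$, whereas a function with Lipschitz gradient is bounded on bounded segments. The hypothesis also cannot simply be deleted.

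\begin{Exa}\label{ex}\upshape
Take $n=r=m=1$, $C=2$, $y=3$, $z=\Omega=\sigma=\lambda_L=1$ and $\lambda_S=3$. Start from $L_1=2$, $L_2=B=0$, $P_2=1/3$. As $\lambda_S>2\lambda_L$, each step returns $B=0$ and $L_c=(3-1/P_c)_+$. By induction, $L_1\in[3/2,2]$, $L_2=0$, $g_2<g_1/2$, $g_1\ge1$ and $0<P_2\le1/3$ at all iterates. Hence $S(\Theta^k)\ge(g_1-g_2)/\sqrt2>1/3$ for every $k$.
\end{Exa}

In the example, $S$ stays large because a weight tends to zero without reaching it. As is common in non-smooth optimization \cite{davis}, we therefore allow the slope to be evaluated at a nearby point:
\begin{equation}\label{eq:Sbar}
\oS(\Theta)=\inf_{\widehat\Theta\in\mathfrak T}\big\{S(\widehat\Theta)+\|\widehat\Theta-\Theta\|\big\}\le S(\Theta).
\end{equation}
Unlike the KL divergence between iterates, $\oS$ detects a tiny weight that ought to grow.

\begin{Prob}\label{prob}
Find the worst-case decay of $\min_{k\le K}\oS(\Theta^k)$ over bounded data sets, and find when a rate holds for $S$ itself.
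\end{Prob}

Fix positive numbers $F_0\ge F(\Theta^0)$, $Y\ge\max_t\|\bm y_t\|$ and $Z\ge\max_t\|\bm z_t\|$. Set $R=F_0/\min\{\lambda_L,\lambda_S\}$ and
\[
G=\frac{(Y+RZ)Z}{\sigma^2},\qquad H=\frac{(Y+RZ)^2}{2\sigma^2},\qquad \tau=\min\Big\{1,\frac{\lambda_L}G\Big\},\qquad\Gamma=2G+\frac1\tau .
\]
These formulas do not involve $n,r,C$ or $m$. If $F(\Theta)\le F_0$, then $\|\bm B\|_1+\sum_c\|\bm L_c\|_\star\le R$, and so
\begin{equation}\label{eq:bounds}
\|\nabla\ell_t(\bm M_c)\|\le G,\qquad0\le\ell_t(\bm M_c)\le H,\qquad e^{-H}\le g_c\le e^H .
\end{equation}

\subsection{Collapse under the Low-Rank Prior}
We call component $c$ \emph{active} if $\bm L_c\ne\bm0$ and \emph{collapsed} otherwise. A collapsed component provides no centrality estimate. The first part of the next lemma comes from the classical EM decomposition \cite{dlr,kunstner}. The second part is specific to the prior.

\begin{Lemma}\label{lem:step}
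Let $F(\widetilde\Theta)\le F_0$, let $\Theta$ be given by \eqref{eq:EM}, and let $\delta=F(\widetilde\Theta)-F(\Theta)$. Then $\delta\ge0$ and:
\begin{enumerate}
\item $\Em\|\bm q_t-\widetilde{\bm q}_t\|_1\le\sqrt{2\delta}$ and $\sum_cP_c(\sqrt{g_c}-1)^2\le\delta$;
\item every active component of $\Theta$ has $P_c\ge\tau$;
\item if $\min_cP_c>0$, then $S(\Theta)\le(2G+1/\min_cP_c)\sqrt{2\delta}$.
\end{enumerate}
\end{Lemma}
See Appendix~\ref{app:step} for the proof. All components lighter than $\tau$ thus have $\bm M_c=\bm B$ and share one growth factor. Part 3 recovers the rate of \cite{hewai} on runs whose weights stay bounded away from zero.

\section{Batch EM Algorithm}\label{sec:batch}
This section gives the upper bounds for Problem~\ref{prob}. We first construct the nearby point that certifies a small value of $\oS$.

Let $\Theta$ be the output of an EM step, with active set $\cA$ and collapsed set $\cN$. If either set is empty, put $\mathsf T(\Theta)=\Theta$ and $w=0$. Otherwise write $\bm P=(1-\pi)\bm P_\cA+\pi\bm P_\cN$, where $\bm P_\cA,\bm P_\cN$ are probability vectors supported on $\cA,\cN$, and $\bm P_\cN$ is uniform if $\pi=0$. Let $\Theta_s$ be $\Theta$ with $\pi$ replaced by $s$, and define
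\begin{equation}\label{eq:T}
\widehat\pi=\arg\min_{s\in[0,1]}\big\{F(\Theta_s)+\tfrac12(s-\pi)^2\big\},\qquad\mathsf T(\Theta)=\Theta_{\widehat\pi},\qquad w=|\widehat\pi-\pi| .
\end{equation}
The scalar problem is strongly convex. We write $g_\cN$ for the common growth factor of the collapsed components.

\begin{Lemma}\label{lem:T}
In the setting of Lemma~\ref{lem:step}, the point $\widehat\Theta=\mathsf T(\Theta)$ satisfies
\[
F(\widehat\Theta)\le F(\Theta)-w^2/2,\qquad\|\widehat\Theta-\Theta\|\le2w,\qquad S(\widehat\Theta)\le\Gamma(\sqrt{2\delta}+9w).
\]
If $w>0$, then $g_\cN-1$ has the sign of $\widehat\pi-\pi$, and $|g_\cN-1|\ge(1-\pi)w$.
\end{Lemma}

Next we count the iterations that make large progress. Telescoping allows $F_0/\eta^2$ iterations with decrease above $\eta^2$. In fixed dimension there are far fewer, because a small decrease can occur only at a nearly critical value, and such values are rare by Yomdin's quantitative Sard theory \cite{yomdin}.

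From now on, $\nu$ denotes a constant depending only on $(n,r,C)$. The letter $A$ denotes constants depending only on $(n,r,C,\sigma,\lambda_L,\lambda_S,Y,Z,F_0)$, which may change from line to line. Neither depends on $m$ or otherwise on the data.

\begin{Lemma}\label{lem:count}
Suppose each $\Theta^k$ is obtained from $\Theta^{k-1}$ by an EM step, possibly followed by $\mathsf T$. Let $\Delta_k=F(\Theta^{k-1})-F(\Theta^k)$. For $0<\eta\le1$,
\[
\#\{k\ge1:\Delta_k>\eta^2\}\le\mathsf N(\eta):=\min\Big\{\frac{F_0}{\eta^2},\ \frac{A\log^\nu(e/\eta)}\eta\Big\}.
\]
\end{Lemma}
The two lemmas are proved in Appendices~\ref{app:step} and~\ref{app:count}. They lead to our main result.

\begin{Prop}\label{prop:main}
Let $\{\Theta^k\}$ be generated by batch EM from positive weights, and let $\Phi_0=\log(1/\min_cP^0_c)$.
\begin{enumerate}
\item If no component is collapsed at $\Theta^1,\dots,\Theta^K$, then
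\begin{equation}\label{eq:fast}
\min_{1\le k\le K}S(\Theta^k)\le\min\Big\{\Gamma\sqrt{\frac{2F_0}K},\ \frac{A\log^\nu(eK)}K\Big\}.
\end{equation}
\item On every run, and for every $0<\epsilon\le\tau/8$, we have $\min_{1\le k\le K}\oS(\Theta^k)\le13\Gamma\epsilon$ as soon as
\begin{equation}\label{eq:K}
K>\frac{2(\Phi_0+H)}\epsilon+\min\Big\{\frac{(2H+28\tau^{-2})F_0}{\epsilon^3},\ \frac{A\log^\nu(e/\epsilon)}{\epsilon^2}\Big\}.
\end{equation}
The bound is certified by $\widehat\Theta=\mathsf T(\Theta^k)$ in \eqref{eq:Sbar}.
\end{enumerate}
\end{Prop}
The two entries of the minimum in \eqref{eq:K} give the rates $\cO(K^{-1/3})$ and $\widetilde\cO(K^{-1/2})$. The difficulty is that the objective hardly changes while a tiny weight is recovering. We show that each such iteration increases the smallest weight by a definite factor, and that decreases of this weight are paid for by progress in the objective; see Appendix~\ref{app:main}.

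\begin{Remark}\upshape
The constants $A$ and $\nu$ are not explicit and may grow quickly with the dimensions. The two bounds in each part of Proposition~\ref{prop:main} are therefore complementary. Sec.~\ref{sec:lower} shows that the faster rates cannot hold with dimension-free polynomial constants.
\end{Remark}

\subsection{Extension to Logit Model}
For the binary observations considered in \cite{hewai}, the loss is $\ell_t(\bm M)=\sum_{j=1}^n\{\log(1+e^{o_j})-y_{t,j}o_j\}$, where $o_j=b+\bm e_j^\top\bm M\bm z_t$. Our upper bounds use only \eqref{eq:bounds} and the facts that the loss is nonnegative, convex in $\bm M$, and real analytic in $\bm M$ and the data. They therefore hold for this model with $G=\sqrt nZ$ and $H=n(1+|b|)+\sqrt nRZ$, and with $A$ depending on $b$ in place of $\sigma$. The same applies to the next section.

\section{Corrected EM Algorithm}\label{sec:corr}
So far $\mathsf T$ has served only as a certificate. Feeding it back into the iteration lets the collapsed weights vanish or recover at once. The result is Algorithm~\ref{alg}. It follows the ECME principle of Liu and Rubin \cite{ecme}, in which some parameters are updated using the actual likelihood.

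\begin{algorithm}[t]
\caption{Corrected EM}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: data and any $\Theta^0\in\mathfrak T$.
\FOR{$k=1,2,\dots$}
\STATE Apply the EM step \eqref{eq:EM} to $\Theta^{k-1}$ to obtain $\Theta^{k-1/2}$.
\STATE Set $\Theta^k=\mathsf T(\Theta^{k-1/2})$ using \eqref{eq:T}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Prop}\label{prop:corr}
Along Algorithm~\ref{alg}, $F$ is non-increasing and $\sum_{k\ge1}S(\Theta^k)^2\le164\,\Gamma^2F_0$. In particular, $S(\Theta^k)\to0$. For $0<\epsilon\le1$, at most $\mathsf N(\epsilon)$ indices $k\ge1$ have $S(\Theta^k)>13\Gamma\epsilon$, and
\[
\min_{1\le k\le K}S(\Theta^k)\le\min\Big\{13\Gamma\sqrt{\frac{F_0}K},\ \frac{A\log^\nu(eK)}K\Big\}.
\]
\end{Prop}
The proof is in Appendix~\ref{app:main}. These bounds concern the original measure $S$, and they allow zero initial weights.

\noindent\textbf{Implementation Details.} The map $\mathsf T$ leaves the matrices unchanged, so it reuses the likelihoods $f_{tc}$ that the next EM step needs. Once these are summed over $\cA$, each derivative evaluation in \eqref{eq:T} costs $\cO(m)$ operations, and bisection applies. When no component is collapsed, Algorithm~\ref{alg} coincides with batch EM. As in \cite{hewai}, the analysis assumes that the convex subproblems are solved exactly.

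\section{Worst-Case Instances}\label{sec:lower}
We now show that the exponents in Table~\ref{tab} are attained. One family of data sets gives all of them.

\begin{Prop}\label{prop:lower}
There are absolute constants $a,d_0$ with the following property. For every integer $d\ge d_0$ there are $\lambda_L,\lambda_S\in[1/a,a]$ such that, for every $0<\epsilon\le d^{-a}2^{-d}$, some finite data set with $n=r=2d+1$, no missing entries, $\sigma=1$, $Y=a$ and $Z=\sqrt r$ satisfies the following.
\begin{enumerate}
\item For $C=2$, there is an initialization with $F(\Theta^0)\le a$ and equal weights such that batch EM has no collapsed component and
\[
\oS(\Theta^k)\ge d^{-a}\epsilon\qquad\text{for all }k\le d^{-a}2^d\epsilon^{-1}.
\]
\item For $C=3$, there is an initialization with $F(\Theta^0)\le a$ and $\Phi_0=5\log(1/\epsilon)$ such that batch EM has
\[
\oS(\Theta^k)\ge d^{-a}\epsilon\qquad\text{for all }k\le d^{-a}2^d\epsilon^{-2}.
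\]
\end{enumerate}
\end{Prop}

Part 1 also bounds $S\ge\oS$, and it applies to Algorithm~\ref{alg}, which produces the same iterates. Fixing $d=d_0$ and letting $\epsilon\to0$ gives the lower bounds $\Omega(K^{-1})$ and $\Omega(K^{-1/2})$, with every parameter entering $A$ held fixed.

Alternatively, take $\epsilon=d^{-a}2^{-d}$, with $d=\lceil\frac12\log_2K\rceil$ in part 1 and $d=\lceil\frac13\log_2K\rceil$ in part 2. This gives $K^{-1/2}$ and $K^{-1/3}$ up to logarithmic factors, on instances where $n,r,C,G,H,1/\tau,F_0,\Phi_0$ are all $\cO(\log K)$. Hence no bound whose constant is polynomial in these quantities can have a better exponent.

In the construction, two active components travel along a valley of length about $2^d$ and slope about $\epsilon$. The valley is a rotationally symmetric variant of Nesterov's Chebyshev--Rosenbrock function \cite{gurbuz,jarre}. During the first $2^d/\epsilon$ or so iterations, the weight of a collapsed third component decays geometrically. At the end of the valley that component is needed again, but its weight grows only by a factor of about $1+\epsilon$ per iteration. Decay followed by slow recovery is the stagnation mechanism studied in \cite{spurious}. Appendix~\ref{app:lower} realizes both effects with an actual likelihood.

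\begin{Remark}\upshape
The small initial weight in part 2 does not explain the delay, since it adds only $\cO(\epsilon^{-1}\log(1/\epsilon))$ to \eqref{eq:K}. The data sets are worst-case ones. They need not be typical samples from the generative model, on which EM may be faster.
\end{Remark}

\section{Conclusions}
We have replaced the conditional convergence rate of batch EM for the mixture model of graph signals by unconditional rates with optimal exponents. In fixed dimension, vanishing weights slow the rate from $K^{-1}$ to $K^{-1/2}$, up to logarithms. With dimension-free constants, they slow it from $K^{-1/2}$ to $K^{-1/3}$. A scalar line search removes this loss. We have not determined the logarithmic factors, and we have not treated the online algorithm of \cite{hewai}.

\appendices
\section{Proof of Lemmas~\ref{lem:step} and~\ref{lem:T}}\label{app:step}
\noindent\textbf{Lemma~\ref{lem:step}.} The step \eqref{eq:EM} minimizes the surrogate $\Theta'\mapsto F(\Theta')+\Em[\KL(\widetilde{\bm q}_t\|\bm q'_t)]$, whose value at $\widetilde\Theta$ is $F(\widetilde\Theta)$. Hence $\Em[\KL(\widetilde{\bm q}_t\|\bm q_t)]\le\delta$. In particular $\delta\ge0$, and \eqref{eq:bounds} holds at $\Theta$. The inequalities of Pinsker and Jensen give $v:=\Em\|\bm q_t-\widetilde{\bm q}_t\|_1\le\sqrt{2\delta}$.

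Since $\Em[\widetilde q_{tc}]=P_c$ and $\Em[q_{tc}]=P_cg_c$, joint convexity gives $\KL(\bm P\|(P_cg_c)_c)\le\delta$. This divergence is at least $\sum_c(\sqrt{P_c}-\sqrt{P_cg_c})^2$, which proves part 1.

Let $\widetilde{\bm X}_c=\Em[\widetilde q_{tc}\nabla\ell_t(\bm M_c)]$ and $\bm X_c=\Em[q_{tc}\nabla\ell_t(\bm M_c)]$, where both use the new matrices $\bm M_c$. Optimality in \eqref{eq:EM} means
\begin{equation}\label{eq:opt}
-\widetilde{\bm X}_c\in\lambda_L\partial\|\bm L_c\|_\star,\qquad-\textstyle\sum_c\widetilde{\bm X}_c\in\lambda_S\partial\|\bm B\|_1 .
\end{equation}
At a nonzero matrix, every subgradient of the nuclear norm has spectral norm one. For active $c$ we get $\lambda_L=\|\widetilde{\bm X}_c\|_{\rm op}\le GP_c$, which is part 2.

Now let $\widehat\Theta\in\mathfrak T$ have the same matrices as $\Theta$. Put $\widehat{\bm X}_c=\Em[\widehat q_{tc}\nabla\ell_t(\bm M_c)]$ and $\widehat v=\Em\|\widehat{\bm q}_t-\widetilde{\bm q}_t\|_1$. Then
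\begin{equation}\label{eq:v}
\textstyle\sum_c\|\widehat{\bm X}_c-\widetilde{\bm X}_c\|\le G\widehat v,\qquad\sum_c|\widehat P_c\widehat g_c-P_c|\le\widehat v .
\end{equation}
A feasible direction $(\{\bm E_c\},\bm E,\bm h)$ has $\sum_ch_c=0$. By \eqref{eq:opt}, the derivative of $F$ at $\widehat\Theta$ in this direction is at least $\sum_c\ip{\widehat{\bm X}_c-\widetilde{\bm X}_c}{\bm E_c+\bm E}-\ip{\widehat{\bm g}-\bm1}{\bm h}$. Consequently,
\begin{equation}\label{eq:S}
S(\widehat\Theta)\le\sqrt2G\widehat v+\sup_{\bm h}\ip{\widehat{\bm g}-\bm1}{\bm h}/\|\bm h\|,
\end{equation}
where $\bm h$ ranges over the feasible directions at $\widehat{\bm P}$. For $\widehat\Theta=\Theta$, \eqref{eq:v} gives $\|\bm g-\bm1\|_1\le v/\min_cP_c$, and part 3 follows.

\smallskip
\noindent\textbf{Lemma~\ref{lem:T}.} The first two inequalities are immediate from the definition. If $\cN=\emptyset$, the third follows from Lemma~\ref{lem:step}. If $\cA=\emptyset$, then $\bm g=\bm1$ and it follows from \eqref{eq:S}. Assume that both sets are nonempty.

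Let $f_{t\cA},f_{t\cN}$ be the averages of $f_{tc}$ under $\bm P_\cA,\bm P_\cN$, and let $g_\cA=\Em[f_{t\cA}/p_t]$. At the point $\Theta_s$,
\[
\tfrac{d}{ds}F(\Theta_s)=g_\cA-g_\cN,\qquad(1-s)g_\cA+sg_\cN=1 .
\]
Optimality in \eqref{eq:T} says that $\widehat g_\cN-\widehat g_\cA$ equals $\widehat\pi-\pi$ if $0<\widehat\pi<1$, is at most $-\pi$ if $\widehat\pi=0$, and is at least $1-\pi$ if $\widehat\pi=1$. In each case one of $\widehat g_\cA,\widehat g_\cN$ is at most $1$ and the other is at most $2$. Moreover,
\begin{equation}\label{eq:gN}
|\widehat g_\cN-1|\le w\ \text{ if }\widehat\pi>0,\qquad\widehat g_\cN\le1\ \text{ if }\widehat\pi=0 .
\end{equation}
By convexity, $g_\cN-g_\cA$ is non-increasing in $s$. At $s=\pi$ it is therefore at least $w$ if $\widehat\pi>\pi$, and at most $-w$ if $\widehat\pi<\pi$. As $g_\cN-1=(1-\pi)(g_\cN-g_\cA)$, the last assertion of the lemma follows.

The proportions of the responsibilities within $\cA$ and within $\cN$ do not depend on $s$. Using $p_t\ge\min\{f_{t\cA},f_{t\cN}\}$, we obtain
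\[
\|\widehat{\bm q}_t-\bm q_t\|_1=\frac{2wf_{t\cA}f_{t\cN}}{p_t\widehat p_t}\le\frac{2w(f_{t\cA}+f_{t\cN})}{\widehat p_t}.
\]
Thus $\widehat v\le v+6w$. By \eqref{eq:v} and part 2 of Lemma~\ref{lem:step},
\[
\tau\sum_{c\in\cA}|\widehat g_c-1|\le\sum_{c\in\cA}|\widehat P_c\widehat g_c-P_c|+\sum_{c\in\cA}|P_c-\widehat P_c|\,\widehat g_c\le\widehat v+w\widehat g_\cA\le v+8w .
\]
Since $|\cA|\le1/\tau$, a feasible $\bm h$ has $|\sum_{c\in\cN}h_c|=|\sum_{c\in\cA}h_c|\le\|\bm h\|/\tau$. Also $\sum_{c\in\cN}h_c\ge0$ if $\widehat\pi=0$. With \eqref{eq:gN}, the supremum in \eqref{eq:S} is at most $(v+9w)/\tau$. Hence $S(\widehat\Theta)\le\Gamma(v+9w)$.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
The first bound follows from $\Delta_k\ge0$ and $\sum_k\Delta_k\le F_0$. For the second we use the following result of Donaldson \cite[Prop.~29]{donaldson}, which is based on Yomdin's method.

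\smallskip
\noindent\emph{For each $D$ there are $C_D,\nu_D$ such that, for every real polynomial $\mathsf p$ on $\RR^D$ of degree at most $N$, $N\ge1$, the set $\{\|\bm\xi\|\le1,\ \mathsf p(\bm\xi)\le1\}$ is a union of at most $C_DN^{\nu_D}$ pieces, and any two points of one piece are joined by a path in $\{\|\bm\xi\|\le1,\ \mathsf p(\bm\xi)\le2\}$ of length at most $C_DN^{\nu_D}$.}

\smallskip
\noindent\textbf{Smooth lift.} We use the standard factorizations of the two norms \cite{recht,hoff} and square roots of the weights, as in \cite{chenfanso}. Let $\bm\xi=(\{\bm U_c,\bm V_c\},\bm B',\bm B'',\bm u)$, with $\bm U_c,\bm B',\bm B''\in\RR^{n\times r}$, $\bm V_c\in\RR^{r\times r}$ and $\bm0\ne\bm u\in\RR^C$. Define
\begin{align*}
\Psi(\bm\xi)={}&-\Em\Big[\log\sum_cu_c^2e^{-\ell_t(\bm U_c\bm V_c^\top+\bm B'\odot\bm B'')}\Big]+\|\bm u\|^2-1\\
&+\frac{\lambda_L}2\sum_c(\|\bm U_c\|^2+\|\bm V_c\|^2)+\frac{\lambda_S}2(\|\bm B'\|^2+\|\bm B''\|^2).
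\end{align*}
Let $\mathcal X$ be the compact set on which $\|\bm u\|=1$ and the remaining entries have total squared norm at most $2R$.

Take $\Theta,\delta$ as in Lemma~\ref{lem:step}. Let the columns of $\bm U_c,\bm V_c$ be the left and right singular vectors of $\bm L_c$, scaled by the square roots of the singular values and padded with zeros. Let $\bm B''=\sqrt{|\bm B|}$ and $\bm B'={\rm sign}(\bm B)\odot\bm B''$ entrywise, and let $u_c=\sqrt{P_c}$. Then $\bm\xi\in\mathcal X$ and $\Psi(\bm\xi)=F(\Theta)$.

Every $\bm W\in\partial\|\bm L_c\|_\star$ satisfies $\bm W\bm V_c=\bm U_c$ and $\bm W^\top\bm U_c=\bm V_c$, and the analogous identities hold entrywise for $\bm B$. So \eqref{eq:opt} yields
\[
\nabla_{\bm U_c}\Psi=(\bm X_c-\widetilde{\bm X}_c)\bm V_c,\qquad\nabla_{\bm B'}\Psi=\textstyle\sum_c(\bm X_c-\widetilde{\bm X}_c)\odot\bm B'',
\]
and likewise for $\bm V_c$ and $\bm B''$. Also $\partial\Psi/\partial u_c=2\sqrt{P_c}(1-g_c)$. By \eqref{eq:bounds}, \eqref{eq:v} and part 1 of Lemma~\ref{lem:step}, $\|\nabla\Psi(\bm\xi)\|\le A_1\sqrt\delta$ for a constant $A_1$ of the same type as $A$. Therefore
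\begin{equation}\label{eq:crit}
\delta\le\eta^2\quad\Longrightarrow\quad F(\Theta)\in\mathcal V_\eta:=\{\Psi(\bm\xi):\bm\xi\in\mathcal X,\ \|\nabla\Psi(\bm\xi)\|\le A_1\eta\}.
\end{equation}

\noindent\textbf{Size of $\mathcal V_\eta$.} For each of the finitely many masks, the summand in $\Psi$ is real analytic in $(\bm\xi,\bm y,\bm z)$ near the compact set $\mathcal X\times\{\|\bm y\|\le Y,\|\bm z\|\le Z\}$. By compactness, there is $\varrho\ge1/A$ such that each summand extends holomorphically to the complex ball of radius $4\varrho$ about any point of $\mathcal X$, with modulus at most $A$. Averaging shows the same for $\Psi$, whatever the data set.

Cover $\mathcal X$ by at most $A$ real balls of radius $\varrho$ centered in $\mathcal X$. On each ball, Cauchy's estimates provide a Taylor polynomial $\Pi$ of degree at most $N=\lceil A\log(e/\eta)\rceil$ with $|\Psi-\Pi|+\|\nabla\Psi-\nabla\Pi\|\le\eta$. Rescale the ball and apply the quoted result to $\mathsf p=\|\nabla\Pi\|^2/((A_1+1)\eta)^2$. The resulting pieces contain all points of the ball where $\|\nabla\Psi\|\le A_1\eta$. Integrating $\nabla\Pi$ along the connecting paths shows that $\Pi$, and hence $\Psi$, varies by at most $AN^{\nu_D}\eta$ on each piece.

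Thus $\mathcal V_\eta$ is covered by $AN^{\nu_D}$ intervals of length $AN^{\nu_D}\eta$. Its closed $\eta^2$-neighborhood has measure at most $A\eta\log^\nu(e/\eta)$, where $\nu=2\nu_D$.

\smallskip
\noindent\textbf{Counting.} The intervals $J_k=[F(\Theta^k),F(\Theta^{k-1})]$ have disjoint interiors. Each contains the value of $F$ after the $k$th EM step, whose decrease is at most $\Delta_k$. If $\eta^2/4<\Delta_k\le\eta^2$, then \eqref{eq:crit} places $J_k$ in the neighborhood above. There are thus at most $A\eta^{-1}\log^\nu(e/\eta)$ such indices. Summing over dyadic scales, and adding the at most $F_0$ indices with $\Delta_k>1$, proves the lemma.

\section{Proof of Propositions~\ref{prop:main} and~\ref{prop:corr}}\label{app:main}
\noindent\textbf{Proposition~\ref{prop:main}, part 1.} Lemma~\ref{lem:step} gives $S(\Theta^k)\le\Gamma\sqrt{2\Delta_k}$. Telescoping and Lemma~\ref{lem:count} give
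\begin{equation}\label{eq:minD}
\min_{1\le k\le K}\sqrt{\Delta_k}\le\min\big\{\sqrt{F_0/K},\ A\log^\nu(eK)/K\big\}.
\end{equation}
For the second entry, take $\eta$ to be a large multiple of $\log^\nu(eK)/K$, so that $\mathsf N(\eta)<K$. If this $\eta$ exceeds one, use $\Delta_1\le F_0$ instead. This proves \eqref{eq:fast}.

\smallskip
\noindent\textbf{Proposition~\ref{prop:main}, part 2.} Let $\pi_k,w_k$ be the quantities in \eqref{eq:T} for $\Theta^k$. If $\Delta_k\le\epsilon^2$ and $w_k\le\epsilon$, then Lemma~\ref{lem:T} and $\Gamma\ge1$ give $\oS(\Theta^k)\le(\sqrt2+11)\Gamma\epsilon\le13\Gamma\epsilon$. Suppose that no $k\in\{1,\dots,K\}$ has both properties. We show that \eqref{eq:K} fails.

Let $\Phi_k=\log(1/\min_cP_c^k)\ge0$, and recall that $P_c^{k+1}=P_c^kg_c$, with $g_c$ evaluated at $\Theta^k$. By \eqref{eq:bounds}, $\Phi_{k+1}\le\Phi_k+H$ for all $k\ge0$. Split $\{1,\dots,K\}$ into three classes, of sizes $N_1,N_2,N_3$.

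\emph{Class 1: $\Delta_k>\epsilon^2$.} Here $N_1\le\mathsf N(\epsilon)$.

\emph{Class 2: $\Delta_k\le\epsilon^2$, $w_k>\epsilon$ and $\pi_k>\epsilon$.} Each active component, and the collapsed set as a whole, has weight above $\epsilon$. Lemma~\ref{lem:step} gives $|\sqrt{g_c}-1|\le\sqrt{\Delta_k/\epsilon}\le1/2$ for all $c$. Hence
\[
\Phi_{k+1}-\Phi_k\le4\sqrt{\Delta_k/\epsilon},\qquad|g_\cN-1|\le\tfrac52\sqrt{\Delta_k/\epsilon}.
\]
Since $1-\pi_k\ge\tau$, Lemma~\ref{lem:T} gives $|g_\cN-1|>\tau\epsilon$. Thus $\sqrt{\Delta_k}>\eta_0:=\frac25\tau\epsilon^{3/2}$, and $N_2\le\mathsf N(\eta_0)$.

\emph{Class 3: $\Delta_k\le\epsilon^2$, $w_k>\epsilon$ and $\pi_k\le\epsilon$.} Necessarily $\widehat\pi_k>\pi_k$, so Lemma~\ref{lem:T} gives $g_\cN\ge1+(1-\epsilon)\epsilon\ge e^{\epsilon/2}$. For active $c$, Lemma~\ref{lem:step} gives
\[
P_c^{k+1}\ge(\sqrt\tau-\epsilon)^2\ge\tau/4\ge2\epsilon\ge2\min_{c'}P_{c'}^k .
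\]
Every new weight is therefore at least $e^{\epsilon/2}\min_cP^k_c$, which means $\Phi_{k+1}\le\Phi_k-\epsilon/2$.

Summing the increments of $\Phi$ and using $\Phi_{K+1}\ge0$, we obtain
\[
N_3\le\frac2\epsilon\Big(\Phi_0+H+HN_1+\frac4{\sqrt\epsilon}\,\Sigma\Big),\qquad\Sigma:=\sum_{k\in\text{Class 2}}\sqrt{\Delta_k}\le\min\Big\{\frac{F_0}{\eta_0},\ \epsilon N_2\Big\}.
\]
The first bounds on $\Sigma$ and $\mathsf N$ give
\[
K-\frac{2(\Phi_0+H)}\epsilon\le\frac{F_0}{\epsilon^2}+\frac{25F_0}{4\tau^2\epsilon^3}+\frac{2HF_0}{\epsilon^3}+\frac{20F_0}{\tau\epsilon^3}\le\frac{(2H+28\tau^{-2})F_0}{\epsilon^3}.
\]
By the second bounds, $N_1,N_2,\Sigma$ are at most $A\log^\nu(e/\epsilon)$ times $\epsilon^{-1},\epsilon^{-3/2},\epsilon^{-1/2}$, respectively. The left side of the last display is therefore also at most $A\epsilon^{-2}\log^\nu(e/\epsilon)$. So \eqref{eq:K} fails, as required.

\smallskip
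\noindent\textbf{Proposition~\ref{prop:corr}.} Let $\delta$ and $w$ belong to the $k$th iteration. Lemma~\ref{lem:T} gives $\Delta_k\ge\delta+w^2/2\ge0$. By the Cauchy--Schwarz inequality,
\[
S(\Theta^k)^2\le82\,\Gamma^2(2\delta+w^2)\le164\,\Gamma^2\Delta_k .
\]
All claims now follow from telescoping, Lemma~\ref{lem:count} and \eqref{eq:minD}.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We treat $C=3$ and return to $C=2$ at the end. Take $\sigma=1$, $\bm\Omega_t=\bm1$, $\bm y_t=y_t\bm e_1$, $\lambda_L=\lambda$ and $\lambda_S=4\lambda$. For nonzero $\bm\beta\in\RR^r$, write $\rho=\|\bm\beta\|$ and $\bm x=\bm\beta/\rho$. Let $\Theta(\bm\beta,\pi)$ be the point with
\[
\bm L_1=-\bm L_2=\bm e_1\bm\beta^\top,\qquad\bm L_3=\bm B=\bm0,\qquad\bm P=(\tfrac{1-\pi}2,\tfrac{1-\pi}2,\pi).
\]
Put $\psi=\log\cosh$ and $\phi_y(u)=e^{u^2/2}/\cosh(yu)$. Given a law for $(y,\bm z)$, define
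\[
\cF(\bm\beta)=\EE\big[\tfrac12(y^2+\ip{\bm\beta}{\bm z}^2)-\psi(y\ip{\bm\beta}{\bm z})\big]+2\lambda\rho,\qquad\Lambda=\phi_y(\ip{\bm\beta}{\bm z}),\qquad\cG(\bm\beta)=\EE[\Lambda].
\]
These are the population versions of $F$ and $g_3$ at $\Theta(\bm\beta,0)$. We first show that $\cF$ and $\cG$ can be prescribed independently on a sphere.

\subsection{Realizing Polynomials by Data}
For a polynomial $W$, let $|W|_1$ be the sum of the absolute values of its coefficients.

\begin{Lemma}\label{lem:real}
There are absolute constants $a_0,d_0$ and a compact interval $I\subset(0,1)$, with $\frac12$ in its interior, such that the following holds for $d\ge d_0$ and $r=2d+1$. There are $\lambda\in[1/a_0,a_0]$ and functions $h_0,h_1$ with $C^2(I)$ norms at most $a_0$ that satisfy
\[
h_0'(\tfrac12)=0,\quad h_0''\ge\tfrac12,\qquad h_1(\tfrac12)=1,\quad h_1'(\tfrac12)=0,\quad\tfrac12\le h_1\le2 .
\]
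For any homogeneous polynomials $U,Q$ on $\RR^r$ of degrees $4,8$ with $|U|_1,|Q|_1\le d^{-a_0}$, there is a law on $\{|y|\le a_0,\|\bm z\|\le\sqrt r\}$, invariant under $y\mapsto-y$, such that $\EE[\bm z\bm z^\top]=\frac r{r+2}\bm I$ and, for $\rho\in I$,
\[
\cF(\bm\beta)=h_0(\rho)+h_1(\rho)U(\bm x),\qquad|\cG(\bm\beta)-1-Q(\bm x)|\le a_0|\rho-\tfrac12|,\qquad\EE[\Lambda^2]\le a_0 .
\]
\end{Lemma}
\begin{IEEEproof}
For $N\in\{0,9\}$, let $\varphi_N$ be the probability density proportional to $(1-\|\bm z\|^2/r)^N$ on the ball of radius $\sqrt r$. Let $\xi_N$ be the first coordinate of a sample from it. The density of $\xi_N$ is proportional to $(1-\xi^2/r)_+^{N+(r-1)/2}$. As $r\to\infty$ it converges to the standard normal density, and it is bounded by an absolute multiple of $e^{-\xi^2/2}$.

The function $\varphi_9$ is of class $C^8$ on $\RR^r$. The ratio of the two normalizing constants is $\binom{r/2+9}9$, so all partial derivatives of $\varphi_9$ of order at most $8$ are $\cO(r^9)\varphi_0$. For a homogeneous polynomial $W$ of degree $j\in\{4,8\}$ and a smooth function $h$, integration by parts gives
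\begin{equation}\label{eq:parts}
\int h(\ip{\bm\beta}{\bm z})\,W(\partial)\varphi_9(\bm z)\,d\bm z=W(\bm x)\,\rho^j\,\EE[h^{(j)}(\rho\xi_9)] .
\end{equation}
In particular, $W(\partial)\varphi_9$ has zero mass and zero second moments.

Let $|y|$ take the three values $0,\upsilon_1,\upsilon_2$, with an independent uniform sign. Let the joint density of $(|y|,\bm z)$ be
\begin{equation}\label{eq:law}
(1-\omega)\varphi_0+\widetilde Q(\partial)\varphi_9\ \text{ at }|y|=0,\qquad\tfrac\omega2\varphi_0+c_iU(\partial)\varphi_9\ \text{ at }|y|=\upsilon_i ,
\end{equation}
where $\widetilde Q$ is homogeneous of degree $8$. We check positivity below. By \eqref{eq:parts}, $\cF=h_0+h_1U$ and $\cG=\chi_0+\chi_1U+\chi_2\widetilde Q$, where $\mu(t)=t^4\EE[\psi^{(4)}(t\xi_9)]$ and
\begin{align*}
h_0(\rho)&=\tfrac12\EE[y^2+\rho^2\xi_0^2]-\tfrac\omega2\textstyle\sum_i\EE[\psi(\upsilon_i\rho\xi_0)]+2\lambda\rho,\qquad h_1(\rho)=-\sum_ic_i\mu(\upsilon_i\rho),\\
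\chi_0(\rho)&=(1-\omega)\EE[\phi_0(\rho\xi_0)]+\tfrac\omega2\textstyle\sum_i\EE[\phi_{\upsilon_i}(\rho\xi_0)],\\
\chi_1(\rho)&=\rho^4\textstyle\sum_ic_i\EE[\phi_{\upsilon_i}^{(4)}(\rho\xi_9)],\qquad\chi_2(\rho)=\rho^8\EE[\phi_0^{(8)}(\rho\xi_9)]\ge105\rho^8 .
\end{align*}
We determine $\omega$, then $\lambda$, then $(c_1,c_2)$ from the linear equations
\begin{equation}\label{eq:four}
\chi_0(\tfrac12)=1,\qquad h_0'(\tfrac12)=0,\qquad\big(h_1(\tfrac12),h_1'(\tfrac12)\big)=(1,0).
\end{equation}

First replace $\xi_0,\xi_9$ by a standard normal variable $\xi$. Then $\EE[\phi_0(\xi/2)]=2/\sqrt3$, while $\EE[\phi_\upsilon(\xi/2)]\to0$ as $\upsilon\to\infty$. So as $\upsilon_1,\upsilon_2\to\infty$, we have $\omega\to1-\sqrt3/2$ and
\[
2\lambda=\tfrac\omega2\textstyle\sum_i\EE[\upsilon_i\xi\tanh(\upsilon_i\xi/2)]-\tfrac12\to\infty .
\]
Also $h_0''\to1$ uniformly on $[0.4,0.6]$, because $\EE[\upsilon^2\xi^2\cosh^{-2}(\upsilon\rho\xi)]=\cO(1/\upsilon)$ there. For all large $\upsilon_1,\upsilon_2$ we thus have $\omega\in(0,1)$, $\lambda>0$ and $h_0''>3/4$.

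In the normal case, $\mu(t)=\EE[\psi(t\xi)(\xi^4-6\xi^2+3)]$. The substitution $u=t\xi$ shows that $\mu$ is analytic on $(0,\infty)$. It satisfies $\mu(t)\sim-2t^4$ at zero and $\mu(t)=\cO(t)$ at infinity. If the vectors $(\mu(t),t\mu'(t))$ lay in a one-dimensional subspace for all large $t$, analyticity would make $\mu$ a multiple of a power of $t$, which is impossible. We can therefore fix large absolute constants $\upsilon_1,\upsilon_2$ for which the system for $(c_1,c_2)$ is nonsingular.

Now return to finite $r$. By dominated convergence, all the expectations above and their first two derivatives in $\rho$ converge to their normal versions, uniformly on $[0.4,0.6]$. For large $d$, \eqref{eq:four} therefore has a solution close to the normal one. Moreover $h_0''\ge1/2$, and all the functions $h_i,\chi_i$ have uniformly bounded $C^2$ norms. Choose $I\subset[0.4,0.6]$ short enough that $\frac12\le h_1\le2$ on it.

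Set $\widetilde Q=(Q-\chi_1(\frac12)\|\cdot\|^4U)/\chi_2(\frac12)$. Then $\cG=1+Q$ at $\rho=\frac12$, and $|\widetilde Q|_1=\cO(r^2d^{-a_0})$. If $a_0$ is large, each density in \eqref{eq:law} lies between one half of its first term and twice that term. So \eqref{eq:law} is a probability law with the second moments of $\varphi_0$, and $\EE[\Lambda^2]\le2\EE[e^{0.36\xi_0^2}]=\cO(1)$. The bound on $\cG$ follows from the bounds on the derivatives $\chi_i'$.
\end{IEEEproof}

\subsection{The Instance}
Identify $\RR^r$ with $\RR\times\mathbb C^d$, and write $\bm x=(x_0,x_1,\dots,x_d)$. Put $\theta=2^d\epsilon\le d^{-a}$ and $T=2^d/\epsilon=\theta/\epsilon^2$. On the unit sphere define
\begin{gather*}
V=\sum_{j=1}^d(|x_j|^2-x_0^2)^2+\sum_{j=1}^{d-1}|x_0x_{j+1}-x_j^2|^2,\qquad s=(d+1)\,x_0\,{\rm Re}\,x_1,\\
U=\kappa\,(V-\theta x_0\,{\rm Im}\,x_1),\qquad Q=\kappa\,(\epsilon+\gamma s^2-s^4),
\end{gather*}
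where $\gamma\in(0,1/8]$ is chosen later. Make $U,Q$ homogeneous of degrees $4,8$ by inserting powers of $\|\bm x\|^2$. Fix $\kappa$ to be a negative power of $d$, independent of $\epsilon$ and $\gamma$, such that $|U|_1,|Q|_1\le\min\{d^{-a_0},1/(4a_0)\}$.

Draw independent samples from the law in Lemma~\ref{lem:real}, and add the reflection $(-y,\bm z)$ of each sample. By the uniform law of large numbers, we can fix a finite data set of this form on which the empirical versions of $\cF,\nabla\cF,\cG,\EE[\Lambda^2],\EE[\bm z\bm z^\top]$ are within $\epsilon^4$ of the population ones, uniformly for $\rho\in I$. Initialize at
\[
\Theta^0=\Theta(\bm\beta^0,\epsilon^5),\qquad\bm\beta^0=(1,\dots,1)/(2\sqrt{d+1})\in\RR\times\mathbb C^d .
\]

We write $X\lesssim X'$ if $X\le d^bX'$ for an absolute exponent $b$. These exponents never depend on $\epsilon$ or $a$, and they do not depend on $\gamma$ until $\gamma$ has been fixed. The constant $a$ is chosen last. Any quantity that is $\lesssim\sqrt\theta$, such as $\epsilon$, may thus be assumed smaller than any prescribed negative power of $d$.

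\smallskip
\noindent\textbf{Landscape.} For $\rho\in I$,
\begin{gather}
|\rho-\tfrac12|\le4\|\nabla\cF(\bm\beta)\|,\qquad\epsilon|s|\lesssim\|\nabla\cF(\bm\beta)\|,\label{eq:grad}\\
\cF(\bm\beta)-\cF(\bm\beta^0)\ge\tfrac14(\rho-\tfrac12)^2+\tfrac\kappa2V(\bm x)-\theta .\label{eq:tube}
\end{gather}
Indeed, the radial derivative is $h_0'+h_1'U$, with $|h_0'|\ge\frac12|\rho-\frac12|$ and $|h_1'U|\le\frac14|\rho-\frac12|$. Next, consider the rotations $x_j\mapsto e^{\mathrm i2^{j-d}\alpha}x_j$, $1\le j\le d$. They preserve $\rho$ and $V$, and they move $\bm\beta$ at speed at most one. The derivative of $\cF$ along them is $-2\kappa\epsilon h_1(\rho)s/(d+1)$. This proves \eqref{eq:grad}. Inequality \eqref{eq:tube} follows from the bounds on $h_0,h_1$ and from $U(2\bm\beta^0)=0$.

\smallskip
\noindent\textbf{Comparison with the MAP problem.} Call $\Theta$ \emph{regular} if $\Theta=\Theta(\bm\beta,\pi)$ with $\rho\in I$ and $\pi\le\epsilon^4$. Let $\Theta$ be regular, let $\widehat\Theta\in\mathfrak T$ satisfy $\|\widehat\Theta-\Theta\|\le\epsilon$, and put $\zeta=\|\widehat\Theta-\Theta\|+\epsilon^4$. We claim that
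\begin{equation}\label{eq:compare}
|F(\Theta)-\cF(\bm\beta)|\le\epsilon^3,\qquad|\widehat g_3-\cG(\bm\beta)|+\|2(\widehat{\bm X}_1+\lambda\bm W)^\top\bm e_1-\nabla\cF(\bm\beta)\|\lesssim\zeta
\end{equation}
for every $\bm W\in\partial\|\widehat{\bm L}_1\|_\star$, where now $\widehat{\bm X}_1=\Em[\widehat q_{t1}\nabla\ell_t(\widehat{\bm M}_1)]$.

To see this, let $\bar p_t=(f_{t1}+f_{t2})/2$, so that $f_{t3}/\bar p_t=\Lambda_t$. The first inequality follows from $|\log(p_t/\bar p_t)|\le\pi(2+\Lambda_t)$. For the second, note that $|\log(\widehat f_{tc}/f_{tc})|\lesssim\zeta$ and that each entry of $\widehat{\bm P}-(\frac12,\frac12,0)$ is at most $\zeta$ in modulus. Hence $\widehat p_t\ge\bar p_t/2$, $|\widehat p_t/\bar p_t-1|\lesssim\zeta(1+\Lambda_t)$, and
\[
|\widehat f_{tc}/\widehat p_t-f_{tc}/\bar p_t|\lesssim\zeta(1+\Lambda_t)^2 .
\]
The average of the right side is $\lesssim\zeta$. By the reflection symmetry, the empirical version of $\nabla\cF$ is $\Em[(f_{t1}/\bar p_t)(\ip{\bm\beta}{\bm z_t}-y_t)\bm z_t]+2\lambda\bm x$. Finally, the leading singular vectors $(\widehat{\bm u},\widehat{\bm v})$ of $\widehat{\bm L}_1$, suitably signed, are within $\cO(\zeta)$ of $(\bm e_1,\bm x)$. As $\|\bm W\|_{\rm op}\le1$ and $\bm W^\top\widehat{\bm u}=\widehat{\bm v}$, we get $\|\bm W^\top\bm e_1-\bm x\|=\cO(\zeta)$. This proves \eqref{eq:compare}.

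Test $S(\widehat\Theta)$ on two directions. Moving the first row of $\widehat{\bm L}_1$ along $-\nabla\cF(\bm\beta)$ gives a slope within a quantity $\lesssim\zeta$ of $\frac12\|\nabla\cF(\bm\beta)\|$. Moving $\widehat{\bm P}$ toward $\bm e_3$ gives $S(\widehat\Theta)\ge(\widehat g_3-1)_+/\sqrt2$. Therefore
\begin{equation}\label{eq:test}
\|\nabla\cF(\bm\beta)\|+(\cG(\bm\beta)-1)_+\lesssim S(\widehat\Theta)+\|\widehat\Theta-\Theta\|+\epsilon^4 .
\end{equation}
By \eqref{eq:compare} we may take $F_0=a_0+1$, and then $G,H,1/\tau=\cO(d)$.

\subsection{The Trajectory}
Suppose that $\Theta^l=\Theta(\bm\beta^l,\pi_l)$ is regular for $0\le l\le k$, where $k\le T/\epsilon$. Write $\fg_l=\|\nabla\cF(\bm\beta^l)\|$ and $s_l=s(\bm x^l)$. Monotonicity of $F$, \eqref{eq:tube} and \eqref{eq:compare} give, for $l\le k$,
\begin{equation}\label{eq:small}
(\rho_l-\tfrac12)^2+V(\bm x^l)\lesssim\theta,\qquad\fg_l\lesssim\sqrt\theta,\qquad\Delta_1+\dots+\Delta_k\le2\theta .
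\end{equation}
The middle bound uses $\|\nabla V\|\lesssim\sqrt V$ on the sphere, which holds because $V$ is a sum of squares of quadratic forms.

\smallskip
\noindent\textbf{The next iterate.} The step from $\Theta^k$ returns $\bm B=\bm0$. Otherwise, moving $\bm B$ into all three $\bm L_c$ would preserve the loss and change the penalty by at most $3\lambda\|\bm B\|_\star-4\lambda\|\bm B\|_1<0$. The problem then separates over $c$. Only the first row of $\bm L_c$ can be nonzero, since deleting other nonzero rows decreases the nuclear norm and does not increase the loss. We have $\pi_{k+1}=\pi_kg_3\lesssim\epsilon^4$, so $\pi_{k+1}<\tau$, and $\bm L_3=\bm0$ by Lemma~\ref{lem:step}.

By the reflection symmetry, the first two weights remain equal, and
\[
\Em[q_{t1}\bm z_t\bm z_t^\top]=\tfrac12\Em[(1-q_{t3})\bm z_t\bm z_t^\top]\succeq\tfrac14\bm I .
\]
So the problems for the first rows of $\bm L_1$ and $\bm L_2$ are $\frac14$-strongly convex, and their unique solutions are opposite. Thus $\Theta^{k+1}=\Theta(\bm\beta^{k+1},\pi_{k+1})$. Strong convexity and \eqref{eq:compare} give, at this step and at all earlier ones,
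\begin{equation}\label{eq:steps}
\|\bm\beta^{l+1}-\bm\beta^l\|\lesssim\fg_l+\epsilon^4\lesssim\sqrt\theta,\qquad\|\bm\beta^{l+1}-\bm\beta^l\|^2\le8\Delta_{l+1}.
\end{equation}
In particular, $\rho_{k+1}\in I$. The point $\Theta^{k+1}$ is therefore regular provided that $\pi_{k+1}\le\epsilon^4$.

For $1\le l\le k$, apply \eqref{eq:compare} with $\widehat\Theta=\Theta^l$ and the subgradient from \eqref{eq:opt}. By \eqref{eq:v} and Lemma~\ref{lem:step}, $\fg_l\lesssim\sqrt{\Delta_l}+\epsilon^4$. With \eqref{eq:small} and $k\le\theta/\epsilon^3$, this gives
\begin{equation}\label{eq:energy}
\textstyle\sum_{l=0}^k\fg_l^2\lesssim\theta .
\end{equation}

\noindent\textbf{Time spent in the valley.} By \eqref{eq:small}, $|(d+1)|x_j^l|^2-1|\lesssim\sqrt\theta$ for $0\le j\le d$. The steps are small by \eqref{eq:steps}, so $x_0^l$ stays positive. For $j\ge1$, choose arguments $\alpha_j^l$ of $x_j^l$ with $\alpha_j^0=0$ and $|\alpha_j^l-\alpha_j^{l-1}|\lesssim\|\bm\beta^l-\bm\beta^{l-1}\|$.

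The bound on $V$ gives $|e^{\mathrm i(\alpha_{j+1}^l-2\alpha_j^l)}-1|\lesssim\sqrt\theta$. The number $\alpha_{j+1}^l-2\alpha_j^l$ starts at zero and changes by less than one per step, so it stays in $[-\frac1{10},\frac1{10}]$. By \eqref{eq:small}, \eqref{eq:steps} and the Cauchy--Schwarz inequality, $|\alpha_d^l|\lesssim\sqrt{l\theta}$. Hence
\[
|\alpha_1^l|\le\tfrac1{10}+2^{1-d}|\alpha_d^l|,\qquad2^{1-d}|\alpha_d^l|\lesssim\sqrt{l/T}.
\]
There is thus an absolute constant $a_1>0$ such that $|\alpha_1^l|\le1/5$ whenever $l\le K_1:=d^{-a_1}T$. It follows that
\begin{equation}\label{eq:early}
s_l\ge1/2\qquad\text{for }l\le\min\{k,K_1\}.
\end{equation}

\noindent\textbf{The third weight.} Using $\log g_3\le g_3-1$, Lemma~\ref{lem:real}, \eqref{eq:grad} and \eqref{eq:compare}, we have for $l\le k$
\[
\log(\pi_{l+1}/\pi_l)\le2\epsilon+\kappa(\gamma s_l^2-s_l^4)+4a_0\fg_l .
\]
If $l\le K_1$, then $\gamma s_l^2-s_l^4\le-1/32$ by \eqref{eq:early}. Young's inequality and \eqref{eq:grad} now give a fixed power $D_1$ of $d$ such that
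\[
\log\frac{\pi_{l+1}}{\pi_l}\le
\begin{cases}
-\kappa/64+D_1\fg_l^2,&l\le K_1,\\
3\epsilon+D_1(\gamma+\epsilon)\epsilon^{-2}\fg_l^2,&l>K_1 .
\end{cases}
\]
By \eqref{eq:energy}, $D_1\sum_{l\le k}\fg_l^2\le D_2\theta$ for another fixed power $D_2\ge1$ of $d$. None of $\kappa,a_1,D_2$ depends on $\gamma$ or $k$. We can therefore fix
\[
\gamma=\frac{\kappa d^{-a_1}}{256D_2},\qquad K_2=\frac{\kappa K_1}{400\epsilon}\le\frac T\epsilon ,
\]
and assume that $D_2\theta\le1$ and $\epsilon\le\gamma$. If $k\le K_1$, summation gives $\log(\pi_{k+1}/\pi_0)\le1$. If $K_1<k\le K_2$, it gives
\[
\log(\pi_{k+1}/\pi_0)\le1-\frac{\kappa K_1}{64}+3\epsilon K_2+2\gamma D_2T\le1 .
\]
In both cases $\pi_{k+1}\le e\epsilon^5\le\epsilon^4$. By induction, $\Theta^k$ is regular for every $k\le K_2$.

\smallskip
\noindent\textbf{Conclusion.} Consider any regular point. If $s^2\ge\gamma$, then $\|\nabla\cF\|\gtrsim\epsilon$ by \eqref{eq:grad}. If $s^2<\gamma$, then $Q\ge\kappa\epsilon$, and so $\cG-1\ge\kappa\epsilon-4a_0\|\nabla\cF\|$. In either case the left side of \eqref{eq:test} is $\gtrsim\epsilon$. Points $\widehat\Theta$ at distance more than $\epsilon$ contribute more than $\epsilon$ to \eqref{eq:Sbar}. Hence $\oS(\Theta^k)\gtrsim\epsilon$ for all $k\le K_2$. Since $K_2\gtrsim2^d\epsilon^{-2}$, part 2 follows for a large enough $a$.

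For part 1, delete the third component and set $\pi=0$. All the arguments that do not concern the third weight apply unchanged. The iterates are regular for $k\le K_1$, so neither component collapses. By \eqref{eq:early} and \eqref{eq:grad}, $\fg_k\gtrsim\epsilon$ for these $k$. Inequality \eqref{eq:test}, without the term in $\cG$, gives $\oS(\Theta^k)\gtrsim\epsilon$. As $K_1\gtrsim2^d\epsilon^{-1}$, the proof is complete.

\end{document}
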